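# A SHORT PROOF OF THE SURE SCREENING PROPERTY OF THE CLASS-TO-CLASS KENDALL INTERACTION FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Class-to-Class Kendall Interaction Filter (CCKIF) of Tanaka and Matsui (2024) screens pairs of predictors by comparing their Kendall rank correlations across classes. We give a short proof of its sure screening property. The error of the score is bounded deterministically by the errors of two statistics per class: the class size, and the class size times the in-class correlation. One observation changes these by at most 1 and 4, so McDiarmid's inequality finishes the proof. No conditional tail bound, lower bound on the observed class sizes, or separate tail bound for the pairwise weights is needed. The argument gives the explicit value $b=c_2/c_1$ for the constant in the theorem and reduces its factor $n^{2d}$ to $n^d$.

*Key Words and Phrases:* Sure screening, Interaction, Kendall's rank correlation, Bounded differences.

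## 1. Introduction

When predictors far outnumber observations, it is common to discard most of them with a cheap score before fitting a model. Fan and Lv (2008) formulated the basic guarantee for such a step, the sure screening property: with probability tending to one, no important variable is lost. Li et al. (2012) proved it for a score based on Kendall's rank correlation, and Cui et al. (2015) proved it for a model-free score in classification.

For interactions in classification, Anzarmou et al. (2023) introduced the Kendall Interaction Filter (KIF), which compares each in-class correlation with the correlation in the whole sample. Small classes have little influence on that score. Tanaka and Matsui (2024) therefore introduced CCKIF, which compares the classes with one another. Their main theorem is its sure screening property, and theirs is the only proof of it known to us.

This paper gives a simpler proof, which reduces the theorem to one estimate for a single class. That estimate has two close precedents. Anzarmou et al. (2023, Lemma 2) bound the error of an in-class correlation multiplied by its class proportion, conditionally on the labels. Zhang et al. (2019, Theorems 3 and 4) use the unbiasedness of such products, with a distance kernel, and obtain an unconditional exponential bound for the Gini distance covariance. McDiarmid's inequality is also a tool in the original proof. Our contribution is the reduction, together with a direct derivation of the estimate it needs.

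Section 2 recalls the score and the original argument. Section 3 explains the simplification and states the theorems. Section 4 examines the assumption on the weights, and Section 5 concludes. The proofs are in the Appendix.

## 2. The CCKIF method

Let $(y_i,\boldsymbol x_i)$, $1\le i\le n$, with $n\ge2$, be independent copies of $(Y,\boldsymbol X)\in\{1,\dots,K\}\times\mathbb R^p$. The distribution, $p$ and $K$ may depend on $n$. Write $n_k$ for the number of observations in class $k$, and put $\pi_k=\mathbb P(Y=k)>0$ and $\hat\pi_k=n_k/n$.

For a pair $(j,l)$ of predictors, consider the symmetric kernel

$$h(\boldsymbol x,\boldsymbol x')=2\cdot\mathbb 1\{(x_j-x'_j)(x_l-x'_l)>0\}-1 .$$

The in-class Kendall correlation $\tau_k$ is the expectation of $h$ at two independent draws from class $k$. Its estimator $\hat\tau_k$ is the mean of $h$ over the $\binom{n_k}{2}$ pairs of observations in that class. If $n_k\le1$ there are no pairs, and we allow $\hat\tau_k$ to be any value in $[-1,1]$. The population and empirical CCKIF scores are

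$$w_{j,l}=\frac1{K^2}\sum_{k,m=1}^K\pi_{k,m}|\tau_k-\tau_m|,\qquad
\hat w_{j,l}=\frac1{K^2}\sum_{k,m=1}^K\hat\pi_{k,m}|\hat\tau_k-\hat\tau_m|, \tag{1}$$

where $\pi_{k,m}=M(\pi_k,\pi_m)$ and $\hat\pi_{k,m}=M(\hat\pi_k,\hat\pi_m)$ for an average $M$.

Tanaka and Matsui illustrate the word "average" by the arithmetic, geometric and harmonic means. We take it to mean any function on $[0,\infty)^2$ that is nondecreasing in each argument and satisfies

$$M(1,1)=1,\qquad M(\lambda\alpha,\lambda\beta)=\lambda M(\alpha,\beta)\quad(\lambda\ge0).$$

Such a function lies between the minimum and the maximum of its arguments. The definition includes their three examples and every other power mean. Section 4 treats weights outside this family.

The original proof bounds $|\hat w_{j,l}-w_{j,l}|$ by three double sums. It estimates them using, for every pair of classes,

$$\mathbb P\big(\hat\pi_{k,m}|\hat\tau_k-\tau_k|>\varepsilon\mid y_1,\dots,y_n\big)\le2\exp\Big(-\frac{\hat\pi_k^2\,n\varepsilon^2}{8\hat\pi_{k,m}^2}\Big), \tag{2}$$

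$$\mathbb P\big(|\hat\pi_{k,m}-\pi_{k,m}|>\varepsilon\big)\le2\exp(-2n\varepsilon^2). \tag{3}$$

Both estimates leave work to be done. The exponent in (2) is random and must be integrated over the labels. The original proof replaces $\hat\pi_k/\hat\pi_{k,m}$ by a constant, although for the arithmetic mean this ratio equals $4/n$ when $n_k=2$ and $n_m=n-2$. Inequality (3) is attributed to Hoeffding's inequality, which applies directly to the arithmetic mean but not to the geometric or harmonic mean. Our proof uses neither (2) nor (3).

## 3. Proposed approach

### 3.1. Reduction to class totals

The random ratio in (2) arises because the error $\hat\tau_k-\tau_k$ is multiplied by the empirical weight. We expand the difference of the products in (1) in the other order, so that this error is multiplied by the population weight. That weight is at most a constant times $\pi_k$, and

$$\pi_k(\hat\tau_k-\tau_k)=(\hat\pi_k\hat\tau_k-\pi_k\tau_k)-(\hat\pi_k-\pi_k)\hat\tau_k . \tag{4}$$

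It therefore suffices to control the two totals $n_k$ and $n_k\hat\tau_k$. Neither involves $M$ or a second class. Both change by a bounded amount when one observation is replaced, even if its label changes and however small the class is.

### 3.2. Theoretical properties of CCKIF

Let $\boldsymbol S$ be the set of important pairs, let $s=|\boldsymbol S|$, and let $\hat{\boldsymbol S}=\{(j,l):\hat w_{j,l}>cn^{-r}\}$ be the selected set. The conditions are those of Tanaka and Matsui (2024).

(C1) $c_1/K\le\pi_k\le c_2/K$ for all $k$, with constants $c_1,c_2>0$.

(C2) $w_{j,l}>2cn^{-r}$ for all $(j,l)\in\boldsymbol S$, with constants $c>0$ and $0\le r<1/2$.

(C3) $K=O(n^d)$, with $0\le d<1/2-r$.

(C4) $\log p=o(n^{1-2r})$.

(C5) $\pi_{k,m}$, $\pi_k$ and $\pi_m$ have the same order in $n$.

**Theorem 1 (Sure screening property).** *Put $b=c_2/c_1$. Condition (C1) implies that, for every $(j,l)$ and every $\varepsilon>0$,*

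$$\mathbb P\big(|\hat w_{j,l}-w_{j,l}|>\varepsilon\big)\le4K\exp\Big(-\frac{n\varepsilon^2}{72b^2}\Big). \tag{5}$$

*If (C1)–(C5) hold, then*

$$\begin{aligned}
i.\quad&\mathbb P\Big(\max_{1\le j,l\le p}|\hat w_{j,l}-w_{j,l}|\le cn^{-r}\Big)\ge1-O\Big(p^2n^{d}\exp\Big(-\frac{c^2n^{1-2r}}{72b^2}\Big)\Big),\\
ii.\quad&\mathbb P(\boldsymbol S\subseteq\hat{\boldsymbol S})\ge1-O\Big(s\,n^{d}\exp\Big(-\frac{c^2n^{1-2r}}{72b^2}\Big)\Big).
\end{aligned}$$

This contains Theorem 1 of Tanaka and Matsui (2024), which has $n^{2d}$ in place of $n^d$ and leaves $b$ unspecified. Condition (C4) serves only to make the error terms tend to zero.

Their second theorem also follows from (5). It requires a gap between the population scores.

(C6) $\liminf_{n\to\infty}\{\min_{\boldsymbol S}w_{j,l}-\max_{\boldsymbol S^c}w_{j,l}\}\ge c_3$, with a constant $c_3>0$.

**Theorem 2 (Ranking consistency property).** *If (C1)–(C6) hold, then almost surely*

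$$\liminf_{n\to\infty}\Big\{\min_{(j,l)\in\boldsymbol S}\hat w_{j,l}-\max_{(j,l)\in\boldsymbol S^c}\hat w_{j,l}\Big\}>0 .$$

## 4. Results for other weights

Our proof also covers all weights to which the original argument applies. Take any nonnegative weights satisfying (C5) and (3), and use (C5) to choose $b\ge1$ with $\pi_{k,m}\le b\min(\pi_k,\pi_m)$. The proof of (5) uses the weights only through this inequality and the bound $|\hat\pi_{k,m}-\pi_{k,m}|\le\varepsilon/12$; see (8) below. By (3), the latter bound fails for some $(k,m)$ with probability at most $2K^2\exp(-n\varepsilon^2/72)$. Adding this term to (5) gives (i) and (ii) with the original factor $n^{2d}$.

Some regularity of the weights is necessary, because (C5) alone says nothing about $\hat\pi_{k,m}$. For example, let $K=p=2$ and $(\pi_1,\pi_2)=(1/3,2/3)$. Let $X_1$ be standard normal and independent of $Y$, with $X_2=X_1$ in class 1 and $X_2=-X_1$ in class 2. Let $M$ return the smaller argument if the larger is at most twice the smaller, and the larger argument otherwise.

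Then $w_{1,2}=1/3$, and (C1)–(C5) hold with $\boldsymbol S=\{(1,2)\}$, $c=1/7$, $r=1/4$ and $d=0$. However, $\hat w_{1,2}>2/3$ whenever $2\le n_1<n/3$. The probability of this event tends to $1/2$, so (i) fails for this discontinuous $M$.

## 5. Discussion

The sure screening property of CCKIF follows from one bounded-differences calculation and the triangle inequality. The original proof works with two families of $K^2$ statistics that depend on the chosen average. The present proof works with $2K$ class totals, whose tail bounds have nonrandom exponents and do not depend on the average.

In particular, we never exclude samples with a nearly empty class. Excluding them is the obvious way to control the ratio in (2), but it does not by itself give the theorem. With equally likely classes, a given class is empty with probability $(1-1/K)^n\ge e^{-2n/K}$. For fixed $p$ and $K\asymp n^d$ with $d>2r$, which (C3) permits when $r<1/6$, this eventually exceeds the error term of the theorem.

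The proof uses only that $h$ is symmetric and $|h|\le1$. Both theorems therefore hold for the score (1) built from any such kernel.

## Appendix: Proofs

The only result quoted for Theorem 1 is the inequality of McDiarmid (1989). If a measurable function $f$ of $n$ independent observations changes by at most $L$ when any one of them is replaced, then

$$\mathbb P\big(|f-\mathbb Ef|>Lnt\big)\le2e^{-2nt^2}\qquad(t>0). \tag{6}$$

**Lemma 1.** *Fix $(j,l)$, a class $k$ and $t>0$. With probability at least $1-4e^{-2nt^2}$,*

$$|\hat\pi_k-\pi_k|\le t\qquad\text{and}\qquad\pi_k|\hat\tau_k-\tau_k|\le5t. \tag{7}$$

### Proof of Lemma 1

We may assume $t\ge1/n$, since otherwise $4e^{-2nt^2}>4/e>1$. Let $\tilde\tau_k=\hat\tau_k$ if $n_k\ge2$ and $\tilde\tau_k=\tau_k$ otherwise, and put $T=n_k\tilde\tau_k$. Given the labels, $\tilde\tau_k$ has mean $\tau_k$, so $\mathbb ET=n\pi_k\tau_k$.

Fix all observations except the $i$-th. Let $N$ of them lie in class $k$, and let $u$ be the value of $\tilde\tau_k$ computed from them. If $y_i\ne k$, then $T=Nu$. If $y_i=k$, let $a$ be the mean of $h(\boldsymbol x_i,\cdot)$ over those $N$ observations. Then

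$$T=\frac2N\Big\{\binom N2u+Na\Big\}=(N-1)u+2a .$$

(For $N=0$, the last expression equals $T$ on taking $a=u=\tau_k$.) Since $|u|,|a|\le1$, the total $T$ is always within 2 of $(N-1)u$, which does not depend on the $i$-th observation. Replacing that observation thus changes $T$ by at most 4, and $n_k$ by at most 1.

By (6), with probability at least $1-4e^{-2nt^2}$,

$$|\hat\pi_k-\pi_k|\le t\qquad\text{and}\qquad|\hat\pi_k\tilde\tau_k-\pi_k\tau_k|\le4t .$$

If $n_k\ge2$, identity (4) now gives (7). If $n_k\le1$, then $\pi_k\le t+1/n\le2t$, and (7) follows from $|\hat\tau_k-\tau_k|\le2$. □

### Proof of Theorem 1

Put $t=\varepsilon/(12b)$. By Lemma 1, (7) holds for all $k$ outside an event of probability at most $4Ke^{-2nt^2}$, which is the right side of (5). We show that $|\hat w_{j,l}-w_{j,l}|\le\varepsilon$ whenever (7) holds for all $k$.

Let $\pi_*=\min_k\pi_k$ and $\delta=t/\pi_*$. Each $\hat\pi_k$ lies between $\max(1-\delta,0)\pi_k$ and $(1+\delta)\pi_k$. As $M$ is monotone and homogeneous, $\hat\pi_{k,m}$ lies between the same multiples of $\pi_{k,m}$. Together with (C1), this gives

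$$\pi_{k,m}\le\frac{c_2}{K}\le b\pi_*,\qquad|\hat\pi_{k,m}-\pi_{k,m}|\le\delta\pi_{k,m}\le bt. \tag{8}$$

By the triangle inequality, (7) and (8),

$$\begin{aligned}
&\Big|\hat\pi_{k,m}|\hat\tau_k-\hat\tau_m|-\pi_{k,m}|\tau_k-\tau_m|\Big|\\
&\qquad\le|\hat\pi_{k,m}-\pi_{k,m}|\,|\hat\tau_k-\hat\tau_m|+\pi_{k,m}|\hat\tau_k-\tau_k|+\pi_{k,m}|\hat\tau_m-\tau_m|\\
&\qquad\le2bt+5bt+5bt=\varepsilon .
\end{aligned}$$

Averaging over $(k,m)$ proves (5).

Now take $\varepsilon=cn^{-r}$ and recall that $K=O(n^d)$. Summing (5) over the $p^2$ pairs gives (i). By (C2), a pair in $\boldsymbol S$ can be missing from $\hat{\boldsymbol S}$ only if $|\hat w_{j,l}-w_{j,l}|>cn^{-r}$. Summing (5) over the $s$ pairs in $\boldsymbol S$ gives (ii). □

### Proof of Theorem 2

By (5),

$$\mathbb P\Big(\max_{j,l}|\hat w_{j,l}-w_{j,l}|>\frac{c_3}4\Big)\le4p^2K\exp\Big(-\frac{nc_3^2}{1152b^2}\Big).$$

Conditions (C3) and (C4) give $\log(p^2K)=o(n)$, so these probabilities are summable. By the Borel–Cantelli lemma, almost surely all the errors are at most $c_3/4$ for large $n$. The empirical gap is then at least the population gap minus $c_3/2$. By (C6), its lower limit is at least $c_3/2>0$. □
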